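# Observability Analysis for a Distributed Static State Estimator: A Moore Bound on the Unobservable Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Belief Propagation (BP) estimator of Marelli, Sui, Fu and Sun can report a finite covariance at every node of a system whose state is not observable. This paper asks how many unobservable directions can be hidden in this way. We show that their fraction is at most the reciprocal of the Moore bound of graph theory, evaluated at the girth $g$ of the network and at the degree $1+1/\rho$, where $\rho$ is the constant that bounds the convergence rate of the information matrices. We also show that, in every system of self and pairwise measurements, a count of equations and unknowns gives the rank to within a factor $1-1/g$. No genericity, conditioning, degree or dimension assumption is needed. The first bound is attained on every Moore graph of degree at least three, and the second for every $g$. Both follow from an extension of the Alon–Hoory–Linial theorem from graphs to families of subspaces.

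## I. Introduction

Power grids and sensor networks are monitored through measurements that involve one sub-system or two neighbouring ones. In a large network, each node estimates its own sub-state by exchanging messages. Such an estimate is meaningful only if the measurements determine the state, that is, if the system is *observable*. Observability is a global property, and a distributed algorithm may run normally when it fails.

Gaussian BP is a standard algorithm for this task [2]. Analyses of its vector version often secure observability in advance, through a prior at every node [3] or through self measurements of full column rank [4]. Marelli, Sui, Fu and Sun [1] use a different condition, which allows a network with no self measurements at all. They prove that the information matrices converge to positive definite limits at a rate $\rho<1$. They then compare these limits with the maximum likelihood (ML) ones in terms of the *cycle-free depth*.

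Their condition does not imply that the ML estimate is unique. For example, localization from relative positions on a 3-regular graph satisfies it, although a common translation of the nodes cannot be detected. With vector sub-states and special coefficients, the unobservable subspace can be much larger than a single sub-state. This raises the question studied here: *how large can the unobservable subspace be when BP reports finite covariances everywhere?*

The related work falls into three classes.

In the first class, observability is studied by counting equations and unknowns. Examples are topological observability in power systems [5] and the subspace count for partitioned matrices [6]. In the language of sheaves on graphs, this count is Friedman's *maximum excess* [7]. Friedman shows that it gives the exact rank after passing to a cover of large girth and inserting an indeterminate on every edge.

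In the second class, a fixed system is lifted to larger and larger covers. Lück approximation [8], [9] states that the normalized nullity converges, and rates are given in [10], [11].

In the third class, the rank is bounded for all coefficients by matrix scaling [12], [13]. For pairwise measurements with equal block sizes, the theorem of Dvir, Garg, Oliveira and Solymosi [13, Theorem 1.4] bounds the unobservable fraction by $1/(1+\mu)$. Here every node must take part in $\mu$ well-spread scalar measurements per unknown.

These results leave our question open. Firstly, the coefficients of a physical network are not generic. Secondly, the rates in [10], [11] depend on the matrix, through its norm, its integrality or its spectrum near zero. Finally, the bound of [13] does not improve with the girth, and its hypothesis is imposed node by node.

Let $n$ be the total state dimension, $\nu$ the dimension of the unobservable subspace, and $M(\mu,g)$ the Moore bound. We prove three results.

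1. If the measurements have redundancy $\mu\ge2$ in an averaged sense, then $\nu\le n/M(\mu,g)$. For $g=3$ the denominator is the $1+\mu$ of [13]. For $\mu>2$ it grows exponentially with $g$.
2. Every system satisfies $\delta\le\nu\le\delta+(n-\delta)/g$, where $\delta$ is the number of unobservable directions forced by counting.
3. Whenever the BP information messages have positive definite limits, $\nu\le n/M(1+1/\rho,g)\le\frac n2\rho^{d_{\min}}$, where $d_{\min}$ is the cycle-free depth.

The main step is a Moore bound for subspaces. Its one-dimensional case is the theorem of Alon, Hoory and Linial [14] on irregular graphs. Their proof uses a random walk, whereas ours uses a noiseless form of the BP recursion.

Section II recalls the Moore bound, and Section III formulates the problem. Section IV proves the bound for subspaces. Sections V and VI apply it to the measurements and to the estimator, respectively. Section VII gives cases of equality, and Section VIII concludes. The lemmas are proved in the Appendix.

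## II. Preliminary for the Moore Bound

Throughout, $\mathcal G$ is a finite simple graph, $\mathcal N_i$ is the set of neighbours of node $i$, and $\sum_{(i,j)}$ runs over unordered edges. We let $g\ge3$ be an integer such that $\mathcal G$ has no cycle shorter than $g$.

For real $\mu\ge2$, put $\lambda=\mu-1$ and $t=\lfloor (g-1)/2\rfloor$. The *Moore bound* is

$$
M(\mu,g)=\begin{cases}1+\mu(1+\lambda+\dots+\lambda^{t-1}),& g=2t+1,\\[2pt] 2(1+\lambda+\dots+\lambda^{t}),& g=2t+2.\end{cases}
$$

It is strictly increasing in $\mu$, and $M(2,g)=g$. By [14], if $\mathcal G$ has average degree at least $\mu$, then it has at least $M(\mu,g)$ nodes. A regular graph attaining this number is called a *Moore graph*.

To treat both parities together, let $y_0=1$ for even $g$ and $y_0=1/2$ for odd $g$. Define

$$
a_1=\lambda y_0,\qquad a_{l+1}=\lambda(1+a_l).
$$

Then $a_t=\lambda+\dots+\lambda^{t-1}+y_0\lambda^t$, and in both cases

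$$
M(\mu,g)=2(1+a_t). \tag{1}
$$

We write $X[b]=b^TXb$. Inequalities between symmetric matrices are in the positive semidefinite order.

## III. Problem Formulation

We use the model of [1]. Node $i$ of $\mathcal G$ has a sub-state $x_i\in\mathbb R^{n_i}$, and $n=\sum_i n_i$. The self and joint measurements are

$$
z_i=C_ix_i+v_i,\qquad z_{i,j}=C_{i,j}x_i+C_{j,i}x_j+v_{i,j}. \tag{2}
$$

The noises are independent and Gaussian, with covariances $R_i>0$ and $R_{i,j}>0$. A missing self measurement is represented by $C_i=0$.

Let $H$ be the matrix that maps the global state to the noiseless measurements. The *unobservable subspace* is $\ker H$, and $\nu=\dim\ker H$. The ML estimate is unique exactly when $\nu=0$. In general, $\nu$ is the least number of scalar coordinates that must be anchored to make it unique.

The information matrices of the estimator in [1] do not depend on the data. They are computed as follows.

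**Algorithm 1** (information part of the estimator in [1]). Set $\Gamma_{i\to j}(0)=0$. For $k=1,2,\dots$ and $j\in\mathcal N_i$, compute

$$
\begin{aligned}
Q_i(k)&=C_i^TR_i^{-1}C_i+\sum_{w\in\mathcal N_i}C_{i,w}^T\big(R_{i,w}+\Gamma_{w\to i}(k-1)\big)^{-1}C_{i,w},\\
Q_{i\to j}(k)&=Q_i(k)-C_{i,j}^T\big(R_{i,j}+\Gamma_{j\to i}(k-1)\big)^{-1}C_{i,j},\\
\Gamma_{i\to j}(k)&=C_{i,j}Q_{i\to j}^{-1}(k)C_{i,j}^T .
\end{aligned}
$$

Node $i$ reports the covariance $Q_i^{-1}(k)$. When every $Q_{i\to j}(k)$ has a positive definite limit, the constant $\rho<1$ of [1] is the least number such that

$$
\Gamma_{i\to j}(\infty)\le\rho\,\big(R_{i,j}+\Gamma_{i\to j}(\infty)\big)\quad\text{for all } i \text{ and } j\in\mathcal N_i. \tag{3}
$$

The standing condition of [1] is the following. We use it only where it is explicitly invoked.

**Assumption 1.** There is $0<\eta<1$ such that, for all $i$ and $j\in\mathcal N_i$, the matrix $\Omega_{i,j}=Q_{i\to j}(1)$ is positive definite and $C_{i,j}^TR_{i,j}^{-1}C_{i,j}\le\eta\,\Omega_{i,j}$.

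Next we describe the count of equations and unknowns. A *family* $V$ is a choice of subspaces $V_i\subseteq\mathbb R^{n_i}$. Put

$$
n(V)=\sum_i\dim V_i,\qquad r(V)=\sum_i\dim C_iV_i+\sum_{(i,j)}\dim\big(C_{i,j}V_i+C_{j,i}V_j\big).
$$

If each $x_i$ is confined to $V_i$, there are $n(V)$ unknowns and at most $r(V)$ independent equations. Hence the *deficiency*

$$
\delta=\max_V\,\big(n(V)-r(V)\big)
$$

satisfies $0\le\delta\le\nu$. This is the count used in [6], [7].

We call the system *$\mu$-redundant* if

$$
2r(V)\ge\mu\,n(V)\quad\text{for every family } V \text{ with } C_iV_i=0 \text{ for all } i. \tag{4}
$$

*Remark 1.* The number $\mu$ plays the role of an average degree, since each joint measurement is shared by two nodes. Condition (4) allows individual nodes to have fewer than $\mu$ scalar measurements per unknown. Neither $\mu$ nor $\delta$ depends on the noise covariances.

Our goal is to bound $\nu$ from above in terms of $g$ and one of $\mu$, $\delta$ and $\rho$.

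## IV. Dimension Analysis for Subspaces on a Graph

In this section, each node $i$ carries a subspace $W_i$ of a common space $\mathbb R^p$, with orthogonal projector $P_i$. We show that if neighbouring subspaces have large intersections on average, then $\sum_iP_i$ has a large eigenvalue.

For an edge $(i,j)$, let $W_{ij}=W_i\cap W_j$, with orthogonal projector $P_{ij}$. Edges with $W_{ij}=0$ are discarded. A *message set* $Y$ assigns a positive definite operator $Y_{i\to j}$ on $W_{ij}$ to each directed edge. Sums, inverses and inequalities of message sets are taken edge by edge. For $b\in W_{ij}$, define

$$
T(Y)_{i\to j}[b]=\min\Big\{\sum_{w\in\mathcal N_i\setminus j}Y_{w\to i}[P_{iw}u]\;:\;u\in W_i,\ P_{ij}u=b\Big\}. \tag{5}
$$

This is a positive semidefinite quadratic form in $b$. The map $T$ is the BP update for noiseless joint measurements.

Three lemmas are needed. The first is the only place where the absence of short cycles is used.

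**Lemma 1.** Suppose that $\|\sum_iP_i\|<\Lambda$. Then there are message sets $X^1\le\dots\le X^t$ such that, with $Y^0=y_0I$ and $Y^l=I+X^l$ for $l\ge1$,

$$
X^{l+1}\ge T(Y^l)\quad(0\le l<t),\qquad Y^t_{i\to j}+Y^t_{j\to i}<\Lambda I\quad\text{on every edge}.
$$

*Proof.* See Appendix A.

The second lemma combines all $t$ iterations into one inequality at each node.

**Lemma 2.** Let message sets satisfy $X^{l+1}\ge T(Y^l)$, and let $c_l>0$, for $0\le l<t$. Put

$$
\Phi=\sum_{l=0}^{t-1}c_l\,(X^{l+1})^{-1},\qquad \Psi=\sum_{l=0}^{t-1}c_l\,(Y^l)^{-1}.
$$

Then, for every node $i$,

$$
\sum_{j\in\mathcal N_i}\operatorname{tr}\big[\Phi_{i\to j}(\Phi_{i\to j}+\Psi_{j\to i})^{-1}\big]\le\dim W_i. \tag{6}
$$

*Proof.* See Appendix B.

The third lemma will give an opposite inequality on each edge. Choose the weights

$$
c_0=y_0^2,\qquad c_l=\lambda^{-l}(1+a_l)^2\quad(1\le l<t). \tag{7}
$$

For a positive sequence $\xi=(\xi_1,\dots,\xi_t)$, define

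$$
\phi(\xi)=\sum_{l=1}^{t}\frac{c_{l-1}}{\xi_l},\qquad \psi(\xi)=y_0+\sum_{l=1}^{t-1}\frac{c_l}{1+\xi_l}.
$$

**Lemma 3.** If $\xi$ and $\xi'$ are positive non-decreasing sequences with $\xi_t+\xi'_t<2a_t$, then

$$
\frac{\phi(\xi)}{\phi(\xi)+\psi(\xi')}+\frac{\phi(\xi')}{\phi(\xi')+\psi(\xi)}>\frac2\mu. \tag{8}
$$

*Proof.* See Appendix C.

We can now state the key result.

**Theorem 1.** Let $\mu\ge2$, and suppose that the subspaces $W_i$ are not all zero and satisfy

$$
2\sum_{(i,j)}\dim(W_i\cap W_j)\ge\mu\sum_i\dim W_i. \tag{9}
$$

Then $\big\|\sum_iP_i\big\|\ge M(\mu,g)$.

*Proof.* Suppose that the conclusion fails. Apply Lemma 1 with $\Lambda=M(\mu,g)$, and form $\Phi$ and $\Psi$ with the weights (7).

Fix an edge $(i,j)$. Two positive definite forms can be diagonalized by a common congruence. So $W_{ij}$ has a basis $\mathcal B$ of unit vectors that is orthogonal for both $\Phi_{i\to j}$ and $\Phi_{j\to i}$. The traces in (6) are invariant under congruence, and $(Z^{-1})_{ss}\ge1/Z_{ss}$ for every $Z>0$. Therefore

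$$
\operatorname{tr}\big[\Phi_{i\to j}(\Phi_{i\to j}+\Psi_{j\to i})^{-1}\big]\ge\sum_{b\in\mathcal B}\frac{\Phi_{i\to j}[b]}{\Phi_{i\to j}[b]+\Psi_{j\to i}[b]}, \tag{10}
$$

and the same holds with $i$ and $j$ exchanged.

For $b\in\mathcal B$, let

$$
\xi_l=\frac1{(X^l_{i\to j})^{-1}[b]},\qquad \xi'_l=\frac1{(X^l_{j\to i})^{-1}[b]}.
$$

Both sequences are positive and non-decreasing. By the Cauchy–Schwarz inequality, Lemma 1 and (1),

$$
\xi_t+\xi'_t\le X^t_{i\to j}[b]+X^t_{j\to i}[b]<\Lambda-2=2a_t.
$$

Jensen's inequality for the concave function $s/(1+s)$, applied to the spectrum of $(X^l_{i\to j})^{-1}$, gives

$$
(I+X^l_{i\to j})^{-1}[b]\le\frac1{1+\xi_l}.
$$

Hence $\Phi_{i\to j}[b]=\phi(\xi)$ and $\Psi_{i\to j}[b]\le\psi(\xi)$. Likewise, $\Phi_{j\to i}[b]=\phi(\xi')$ and $\Psi_{j\to i}[b]\le\psi(\xi')$.

By (10) and Lemma 3, the two traces belonging to the edge $(i,j)$ add up to more than $(2/\mu)\dim W_{ij}$. By (9), at least one edge has $W_{ij}\neq0$. Summing (6) over the nodes gives

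$$
\sum_i\dim W_i>\frac2\mu\sum_{(i,j)}\dim W_{ij},
$$

which contradicts (9). ∎

*Remark 2.* Taking $p=1$ and $W_i=\mathbb R$ gives the theorem of [14]. When the $P_i$ commute, Theorem 1 follows by applying that theorem to each common eigenvector. The new content is that non-commuting projectors obey exactly the same bound.

## V. Observability Analysis for the Measurements

We apply Theorem 1 to the linear functionals that each node can read on the unobservable subspace. For this we need coordinates in which $\sum_iP_i$ is a multiple of the identity. The following lemma is due to Bennett, Carbery, Christ and Tao [15], and it also underlies the rank bound of [13]. We include a proof for completeness.

**Lemma 4.** Let $B_i$ be finitely many matrices with $p$ columns, and put $\Lambda=p^{-1}\sum_i\operatorname{rank}B_i$. Suppose that $\sum_i\dim B_iF>\Lambda\dim F$ for every subspace $F$ other than $0$ and $\mathbb R^p$. Then there is an invertible $S$ such that the orthogonal projectors onto the row spaces of the $B_iS$ add up to $\Lambda I$.

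*Proof.* See Appendix D.

**Theorem 2.** If the system (2) is $\mu$-redundant with $\mu\ge2$, then

$$
\nu\le\frac{n}{M(\mu,g)}.
$$

*Proof.* Assume $\nu>0$, and let $\pi_i$ map a global state to its $i$-th sub-state. Let $\Lambda$ be the minimum of

$$
\frac{\sum_i\dim\pi_iK}{\dim K}
$$

over the nonzero subspaces $K\subseteq\ker H$. The choice $K=\ker H$ shows that $\Lambda\le n/\nu$.

Take a minimizer $K$ of the least possible dimension $p$. Let $B_i$ be the $i$-th block row of a basis matrix of $K$. By the choice of $K$, Lemma 4 applies. After a change of basis, the projectors $P_i$ onto the row spaces $W_i$ of the $B_i$ satisfy $\sum_iP_i=\Lambda I$.

Let $V_i$ be the column space of $B_i$, so that $\dim V_i=\dim W_i$. Since $K\subseteq\ker H$, we have $C_iV_i=0$ and

$$
C_{i,j}B_i=-C_{j,i}B_j.
$$

The column space of this matrix is $C_{i,j}V_i=C_{j,i}V_j$, and its row space lies in $W_i\cap W_j$. By (4),

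$$
2\sum_{(i,j)}\dim(W_i\cap W_j)\ge2r(V)\ge\mu\sum_i\dim W_i.
$$

Theorem 1 now gives $M(\mu,g)\le\Lambda\le n/\nu$. ∎

The case $\mu=2$ leads to a result with no hypothesis on the coefficients.

**Theorem 3.** Every system (2) satisfies

$$
\delta\le\nu\le\delta+\frac{n-\delta}{g}. \tag{11}
$$

Equivalently, $(1-1/g)(n-\delta)\le\operatorname{rank}H\le n-\delta$.

*Proof.* The lower bound was noted in Section III. We prove the upper bound by induction on $\delta$, allowing sub-states of dimension zero. If $\delta=0$, the system is 2-redundant, and Theorem 2 gives $\nu\le n/g$.

Let $\delta>0$. For any linear map $L$ and subspaces $F,F'$,

$$
\dim L(F+F')+\dim L(F\cap F')\le\dim LF+\dim LF'.
$$

So $n(V)-r(V)$ is supermodular under node-wise sums and intersections, as observed in [6], [7]. The intersection of two maximizing families is therefore maximizing. Hence there is a smallest maximizing family $V^0$, and it is nonzero.

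Choose a scalar coordinate of some sub-state $x_i$ that does not vanish on $V_i^0$. Delete it from the system by setting it to zero. The families of the new system are those of the old one on which this coordinate vanishes, and none of them contains $V^0$. So the new deficiency is $\delta'\le\delta-1$, while the nullity drops by at most one. By induction,

$$
\nu\le1+\delta'+\frac{n-1-\delta'}{g}\le\delta+\frac{n-\delta}{g}.\qquad∎
$$

*Remark 3.* Without self measurements, $H^T$ is the differential of a real sheaf on $\mathcal G$ in the sense of [7]. Let $m$ be the number of rows of $H$. The first Betti number of this sheaf is $m-n+\nu$. Taking the orthogonal complements $V_i^\perp$ shows that its maximum excess is $m-n+\delta$. Theorem 3 says that these two invariants differ by at most $n/g$, with no indeterminates inserted.

The maximum excess is multiplied by $L$ under an $L$-fold cover [7, eq. (9)]. So if such a cover has girth at least $g$ and nullity $\nu_L$, then

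$$
0\le\frac{\nu_L}{L}-\delta\le\frac{n-\delta}{g}.
$$

This is a rate in Lück approximation on graphs that is uniform over all real coefficients.

## VI. Observability Analysis for the Estimator

We now return to Algorithm 1. To exclude trivial cases, we assume in this section that every node has a neighbour and that some $C_{i,j}$ is nonzero. The next lemma shows that the constant $\rho$ certifies redundancy.

**Lemma 5.** If every $Q_{i\to j}(k)$ has a positive definite limit, then the system is $(1+1/\rho)$-redundant. Under Assumption 1, such limits exist and $\rho\le\eta$.

*Proof.* See Appendix E.

Following [1], the cycle-free depth $d_i$ is the largest $d$ such that the nodes within $d$ hops of $i$ induce an acyclic subgraph. We write $d_{\min}=\min_id_i$.

**Theorem 4.** If every $Q_{i\to j}(k)$ in Algorithm 1 has a positive definite limit, then

$$
\frac\nu n\le\frac1{M(1+1/\rho,\;g)}<\frac1g. \tag{12}
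$$

In terms of the cycle-free depth,

$$
\frac\nu n\le\frac{1}{2\,(1+\rho^{-1}+\dots+\rho^{-d_{\min}})}\le\frac12\rho^{d_{\min}}. \tag{13}
$$

Under Assumption 1, both bounds also hold with $\eta$ in place of $\rho$.

*Proof.* Lemma 5 and Theorem 2 give (12), since $1+1/\rho>2$.

A cycle of length at most $2d+1$ lies within $d$ hops of each of its nodes. So for $1\le d_{\min}<\infty$ we may take $g=2d_{\min}+2$, which gives (13). For $d_{\min}=0$, (13) follows from (12) with $g=3$. For an acyclic graph, $g$ is arbitrary and $\nu=0$.

The last claim follows from $\rho\le\eta$. ∎

*Remark 4.* The constant that bounds the convergence rate in [1] thus also bounds the number of missing anchors. The nodes can obtain it from their limiting messages by a max-consensus. Theorem 4 concerns the uniqueness of the ML estimate. It makes no claim on the conditioning of the system after the anchors are added.

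## VII. Examples

The following examples show that the bounds are attained. None of them has self measurements.

**Example 1 (equality in Theorem 4).** Let $\mathcal G$ be connected and $\Delta$-regular, with $\Delta\ge3$. Take $x_i\in\mathbb R^p$, $z_{i,j}=x_i-x_j+v_{i,j}$ and $R_{i,j}=I$. Assumption 1 holds with $\eta=1/(\Delta-1)$. Algorithm 1 reduces to $\Gamma(k)=(I+\Gamma(k-1))/(\Delta-1)$, so

$$
\rho=\frac1{\Delta-1},\qquad Q_i(\infty)=\frac{\Delta(\Delta-2)}{\Delta-1}\,I>0.
$$

Yet no sub-state is determined by the measurements, and $\nu=p$. The first inequality in (12) is an equality exactly when $\mathcal G$ has $M(\Delta,g)$ nodes. For instance, the Petersen graph has $\rho=1/2$, $g=5$ and $\nu/n=1/10$.

**Example 2 (equality in Theorem 3).** Use the same measurements on a ring of $g$ nodes, and give one node $q\ge0$ further coordinates that are never measured. For a family $V$, let $V_i'$ be the projection of $V_i$ onto the measured coordinates. Then

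$$
r(V)=\sum_i\dim(V_i'+V_{i+1}')\ge\sum_i\dim V_i'\ge n(V)-q,
$$

with equality for the full family. Hence $\delta=q$, $n=q+pg$ and $\nu=q+p$. The upper bound in (11) is therefore attained for every $g$ and every $\delta$.

**Example 3 (equality in Theorem 2 for fractional $\mu$).** Let $D\ge2p$. Let $\mathcal G$ be the complete bipartite graph with both sides indexed by $1,\dots,D$, so that $g=4$. The sub-states are real polynomials of degree less than $p$, denoted by $f_i$ on one side and $h_j$ on the other. The edge $(i,j)$ measures the scalar $f_i(j)-h_j(i)$.

A space of such polynomials of dimension $s\ge1$ has at most $p-s$ common zeros. It is therefore seen by at least $D-p+s\ge sD/p$ of the edges at its node. Summing over the nodes shows that the system is $(D/p)$-redundant, and in particular $\delta=0$. Theorem 2 gives

$$
\nu\le\frac{2Dp}{2D/p}=p^2.
$$

Conversely, each polynomial $F$ of degree less than $p$ in each of two variables gives an unobservable state, namely $f_i=F(i,\cdot)$ and $h_j=F(\cdot,j)$. So $\nu=p^2$. At girth four, Theorem 2 is thus attained for every rational $\mu\ge2$, although a graph can attain the Moore bound at this girth only when its degree is an integer.

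## VIII. Conclusion

We have bounded the part of the state that can remain unobservable while the BP estimator reports finite covariances. Its fraction is at most $1/M(1+1/\rho,g)$, which decays exponentially with the cycle-free depth for fixed $\rho$. For arbitrary systems, special coefficients can destroy at most a fraction $1/g$ of the rank predicted by counting, and this constant is optimal. We have not determined whether Theorem 2 is close to optimal for fixed $\mu>2$ and large $g$. Example 3 shows that vector sub-states give extremal systems that scalar ones do not.

## Appendix

### A. Proof of Lemma 1

For $\sigma\ge0$, define $Y^0=y_0I$, $X^{l+1}=T(Y^l)+\sigma I$ and $Y^{l+1}=I+X^{l+1}$.

By (5), $T$ is monotone and positively homogeneous. Since $Y^1\ge Y^0$, induction gives $X^{l+1}\ge X^l$. Moreover, if $(1-s)Y\le Y'\le(1+s)Y$ with $0<s<1$, the same inequalities hold between $T(Y)$ and $T(Y')$. So $T$ is continuous on message sets, and $Y^t$ is continuous in $\sigma$. It therefore suffices to prove, for $\sigma=0$, that

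$$
Y^t_{i\to j}+Y^t_{j\to i}\le\Big\|\sum_wP_w\Big\|\,I. \tag{14}
$$

A small $\sigma>0$ then makes every $X^l$ positive definite and keeps the left side below $\Lambda I$.

Fix $b\in\mathbb R^p$. Consider the non-backtracking walks of length $l$ that start at $i$ and whose first step, if any, is not to $j$. Let $s_{i\to j}(l)$ be the sum of $\|P_wb\|^2$ over these walks, where $w$ is the end of the walk. Then

$$
s_{i\to j}(0)=\|P_ib\|^2\ge\|P_{ij}b\|^2,\qquad s_{i\to j}(l+1)=\sum_{w\in\mathcal N_i\setminus j}s_{w\to i}(l).
$$

Taking $u=P_ib$ in (5) gives

$$
Y^{l+1}_{i\to j}[P_{ij}b]\le s_{i\to j}(0)+\sum_{w\in\mathcal N_i\setminus j}Y^l_{w\to i}[P_{iw}b].
$$

By induction,

$$
Y^t_{i\to j}[P_{ij}b]\le\sum_{l=0}^{t-1}s_{i\to j}(l)+y_0\,s_{i\to j}(t). \tag{15}
$$

Two distinct non-backtracking walks with the same start and end contain a cycle whose length is at most the sum of their lengths. Since $2t<g$, the walks counted in (15) have distinct ends.

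Now suppose that a walk of length $l$ counted for $i\to j$ and a walk of length $l'$ counted for $j\to i$ have the same end. Prefixing the step from $i$ to $j$ to the second walk shows that $l+l'+1\ge g$. This is possible only if $g$ is odd and $l=l'=t$. In that case both walks have weight $y_0=1/2$.

Hence, when (15) is added to its counterpart for $j\to i$, every node receives total weight at most one. For $b\in W_{ij}$ we obtain $Y^t_{i\to j}[b]+Y^t_{j\to i}[b]\le\sum_w\|P_wb\|^2$, which gives (14). ∎

### B. Proof of Lemma 2

Put $X=\Phi^{-1}$ and $Y=\Psi^{-1}$. We first show that $X\ge T(Y)$. We use the variational formula for the parallel sum [16] of positive definite operators $Z_l$:

$$
\Big(\sum_lc_lZ_l^{-1}\Big)^{-1}[b]=\min\Big\{\sum_lc_l^{-1}Z_l[b_l]\;:\;\sum_lb_l=b\Big\}. \tag{16}
$$

Given $b\in W_{ij}$, let $b=\sum_l b_l$ be optimal in (16) for $X_{i\to j}[b]$. Let $u_l$ be optimal in (5) for $T(Y^l)_{i\to j}[b_l]$. Then $u=\sum_lu_l$ lies in $W_i$ and satisfies $P_{ij}u=b$. Applying (16) to each $Y_{w\to i}$ gives

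$$
\begin{aligned}
T(Y)_{i\to j}[b]&\le\sum_{w\in\mathcal N_i\setminus j}\ \sum_lc_l^{-1}Y^l_{w\to i}[P_{iw}u_l]\\
&=\sum_lc_l^{-1}T(Y^l)_{i\to j}[b_l]\le X_{i\to j}[b].
\end{aligned}
$$

Next, the operator $Q=\sum_{j\in\mathcal N_i}P_{ij}Y_{j\to i}P_{ij}$ is positive definite on $W_i'=\sum_jW_{ij}\subseteq W_i$. The minimum in (5) may be taken over $W_i'$, since projecting $u$ onto $W_i'$ changes no $P_{iw}u$. Minimizing $Q[u]$ subject to $P_{ij}u=b$ shows that, on $W_{ij}$,

$$
(P_{ij}Q^{-1}P_{ij})^{-1}=T(Y)_{i\to j}+Y_{j\to i}\le X_{i\to j}+Y_{j\to i}.
$$

Therefore

$$
\sum_j\operatorname{tr}\big[Y_{j\to i}(X_{i\to j}+Y_{j\to i})^{-1}\big]\le\sum_j\operatorname{tr}\big[Y_{j\to i}P_{ij}Q^{-1}P_{ij}\big]=\dim W_i'.
$$

Finally, $Y_{j\to i}(X_{i\to j}+Y_{j\to i})^{-1}=(\Phi_{i\to j}+\Psi_{j\to i})^{-1}\Phi_{i\to j}$, which gives (6). ∎

### C. Proof of Lemma 3

Increasing $\xi_t$ preserves monotonicity and strictly decreases the left side of (8). By symmetry, it therefore suffices to prove the non-strict form of (8) when

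$$
\xi_t=(1-\epsilon)a_t,\qquad\xi'_t=(1+\epsilon)a_t,\qquad0\le\epsilon<1.
$$

Write $A=\lambda\phi(\xi)$, $A'=\lambda\phi(\xi')$, $\psi=\psi(\xi)$ and $\psi'=\psi(\xi')$. We must show that

$$
\frac{A}{A+\lambda\psi'}+\frac{A'}{A'+\lambda\psi}\ge\frac2{1+\lambda}. \tag{17}
$$

Define

$$
\omega_l=\lambda^{-l}a_l,\quad\omega=\omega_t,\quad\alpha=\sum_{l=1}^t\omega_l,\quad\beta=\sum_{l=1}^t\omega_la_l,\quad\kappa=1-\frac1\lambda.
$$

The recursion for $a_l$ gives $\omega_1=y_0$, $\omega_{l+1}=\omega_l+\lambda^{-l}$ and $\lambda c_{l-1}=\omega_la_l$. Hence

$$
\omega=y_0+\sum_{l=1}^{t-1}\lambda^{-l},\qquad A=\sum_{l=1}^t\frac{\omega_la_l}{\xi_l}. \tag{18}
$$

*Step 1: two cases.* Put $a_0=\omega_0=0$. We have $1+\kappa a_l\ge a_l-a_{l-1}$. This is an equality for $l\ge2$, and it follows from $y_0\le1$ for $l=1$. Also,

$$
2\omega_l(a_l-a_{l-1})\ge\lambda^{-l}(a_l^2-a_{l-1}^2)\ge\omega_la_l-\omega_{l-1}a_{l-1}.
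$$

Summing over $l$ gives $2(\alpha+\kappa\beta)\ge\omega a_t$. So at least one of the following holds:

$$
\text{(a)}\quad4\alpha\ge(1+\epsilon)\,\omega a_t;\qquad\qquad\text{(b)}\quad4\kappa\beta\ge(1-\epsilon)\,\omega a_t.
$$

*Step 2: a bound on $\psi$.* For any $\theta>0$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\frac{(1+a_l)^2}{1+\xi_l}&\le(1+a_l-\theta a_l)^2+\frac{\theta^2a_l^2}{\xi_l}\\
&=1-(\theta^2-1)a_l+(\theta-1)^2a_l(1+a_l)+\frac{\theta^2a_l^2}{\xi_l}.
\end{aligned}
$$

Multiply by $\lambda^{-l}$ and sum over $1\le l<t$, using (18) and $1+a_l\le a_t$. With $s=-\epsilon$, we obtain

$$
\theta^2A-\psi\ge\omega\Big(\frac{\theta^2}{1+s}-1\Big)+(\alpha-\omega)\big(\theta^2-1-(\theta-1)^2a_t\big). \tag{19}
$$

The same bound holds for $\theta^2A'-\psi'$ with $s=\epsilon$.

*Step 3: case (a).* Take $\theta^2=1+h$ with $h=s\omega/\alpha$, so that $|h|\le\epsilon$. Using $\omega s=h\alpha$ and $\theta-1=h/(1+\theta)$, the right side of (19) becomes

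$$
(\alpha-\omega)\,h^2\left(\frac{\alpha}{\omega(1+s)}-\frac{a_t}{(1+\theta)^2}\right).
$$

For $s=\epsilon$ we have $(1+\theta)^2\ge4$. For $s=-\epsilon$ we have $(1+\theta)^2\ge4\theta^2\ge4(1-\epsilon)$. In both cases, (a) makes the expression non-negative. Thus

$$
\psi\le(1-\epsilon\omega/\alpha)A,\qquad\psi'\le(1+\epsilon\omega/\alpha)A',
$$

and so $\psi\psi'\le AA'$.

The left side of (17) equals $\frac1{1+q}+\frac1{1+q'}$, where $q=\lambda\psi'/A$ and $q'=\lambda\psi/A'$ satisfy $qq'\le\lambda^2$. Increasing $q$, we may assume $qq'=\lambda^2$. Then $q+q'\ge2\lambda$, and since $\lambda\ge1$,

$$
\frac1{1+q}+\frac1{1+q'}=1-\frac{\lambda^2-1}{1+\lambda^2+q+q'}\ge\frac2{1+\lambda}.
$$

*Step 4: case (b).* Here $\kappa>0$. Put $e=\omega\epsilon/(1+\epsilon)$. Taking $\theta=1$ in (19) gives

$$
A-\psi\ge\frac{\omega\epsilon}{1-\epsilon},\qquad A'-\psi'\ge-e.
$$

Since $\xi'$ is non-decreasing, (18) and (b) give

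$$
A'\ge\frac{\beta}{(1+\epsilon)a_t}\ge\frac{(1-\epsilon)\,\omega}{4\kappa(1+\epsilon)}.
$$

By the Cauchy–Schwarz inequality, the left side of (17) is at least

$$
\frac{(A+A')^2}{A^2+A'^2+\lambda(A\psi'+A'\psi)}.
$$

This is at least $2/(1+\lambda)$ exactly when

$$
E:=\kappa(A-A')^2+2A(A'-\psi')+2A'(A-\psi)\ge0.
$$

The three bounds above yield

$$
E\ge\kappa(A-A')^2-2e(A-A')+\frac{4A'\omega\epsilon^2}{1-\epsilon^2}\ge-\frac{e^2}{\kappa}+\frac{e^2}{\kappa}=0.\qquad∎
$$

### D. Proof of Lemma 4

Discard the zero matrices, and delete rows so that each $B_i$ has full row rank. For $Z>0$, let

$$
f(Z)=\sum_i\log\det(B_iZB_i^T)-\Lambda\log\det Z.
$$

This function is unchanged when $Z$ is multiplied by a positive scalar. Take a minimizing sequence with $\det Z=1$ and eigenvalues $e^{s_1}\ge\dots\ge e^{s_p}$. Passing to a subsequence, the corresponding orthonormal eigenvectors converge to a basis $u_1,\dots,u_p$.

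Let $F_l=\operatorname{span}(u_1,\dots,u_l)$, $F_0=0$ and $J_i=\{l:B_iF_l\ne B_iF_{l-1}\}$. The columns $B_iu_l$, $l\in J_i$, form an invertible matrix. By the Cauchy–Binet formula, along the tail of the sequence,

$$
\log\det(B_iZB_i^T)\ge\sum_{l\in J_i}s_l-O(1).
$$

Summation by parts gives

$$
f(Z)\ge\sum_{l=1}^{p-1}(s_l-s_{l+1})\Big(\sum_i\dim B_iF_l-\Lambda l\Big)-O(1).
$$

The second factor in each term is positive by hypothesis, so the gaps $s_l-s_{l+1}$ are bounded. Since $\sum_ls_l=0$, the sequence stays in a compact set of positive definite matrices. Hence $f$ has a minimizer $Z$. Its gradient vanishes there:

$$
\sum_iB_i^T(B_iZB_i^T)^{-1}B_i=\Lambda Z^{-1}.
$$

Multiplying on both sides by $S=Z^{1/2}$ gives the claim. ∎

### E. Proof of Lemma 5

Multiplying $z_{i,j}$ by $R_{i,j}^{-1/2}$ changes neither the information matrices, nor $\rho$, nor $r(V)$. So we assume $R_{i,j}=I$, and we omit the argument $\infty$. Since some $C_{i,j}\neq0$, we have $\rho>0$. By (3), $\Gamma_{i\to j}\le\frac{\rho}{1-\rho}I$.

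Let $V$ be a family with $C_iV_i=0$ for all $i$, and let $E_i$ be a basis matrix of $V_i$. Define

$$
\tilde\Gamma_{i\to j}=C_{i,j}E_i\,(E_i^TQ_{i\to j}E_i)^{-1}E_i^TC_{i,j}^T,
$$

with $\tilde\Gamma_{i\to j}=0$ if $V_i=0$. This matrix has range $C_{i,j}V_i$, and $\tilde\Gamma_{i\to j}\le\Gamma_{i\to j}$.

Put $N_{ij}=E_i^TC_{i,j}^T(I+\Gamma_{j\to i})^{-1}C_{i,j}E_i$. Since $C_iE_i=0$, the limits of Algorithm 1 satisfy

$$
E_i^TQ_iE_i=\sum_{w\in\mathcal N_i}N_{iw}=E_i^TQ_{i\to j}E_i+N_{ij}\qquad(j\in\mathcal N_i).
$$

Using the first equality, and then the second with the matrix inversion lemma, we get

$$
\dim V_i=\sum_{j\in\mathcal N_i}\operatorname{tr}\big[(E_i^TQ_iE_i)^{-1}N_{ij}\big]=\sum_{j\in\mathcal N_i}\operatorname{tr}\big[(I+\Gamma_{j\to i}+\tilde\Gamma_{i\to j})^{-1}\tilde\Gamma_{i\to j}\big].
$$

Replacing $\Gamma_{j\to i}$ by $\tilde\Gamma_{j\to i}$ can only increase each term. Let $\Xi_{ij}=\tilde\Gamma_{i\to j}+\tilde\Gamma_{j\to i}$. It has range $C_{i,j}V_i+C_{j,i}V_j$ and satisfies $\Xi_{ij}\le\frac{2\rho}{1-\rho}I$. Summing over the nodes gives

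$$
n(V)\le\sum_{(i,j)}\operatorname{tr}\big[(I+\Xi_{ij})^{-1}\Xi_{ij}\big]\le\frac{2\rho}{1+\rho}\,r(V).
$$

This is (4) with $\mu=1+1/\rho$.

Under Assumption 1, the $Q_{i\to j}(k)$ decrease to positive definite limits by [1, Lemmas 1 and 2]. The induction used there also bounds $\rho$. Indeed, suppose that all $\Gamma_{i\to j}(k)\le\frac\eta{1-\eta}I$, which is true for $k=0$. Then $Q_{i\to j}(k+1)\ge(1-\eta)\Omega_{i,j}$. Assumption 1 gives $C_{i,j}\Omega_{i,j}^{-1}C_{i,j}^T\le\eta I$, so $\Gamma_{i\to j}(k+1)\le\frac\eta{1-\eta}I$. Passing to the limit in (3) yields $\rho\le\eta$. ∎
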